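# The Power of Asymmetry in Low Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** An asymmetric binary hash for Euclidean neighborhoods can be exponentially shorter than every symmetric one, but the known example needs about as many dimensions as points. We ask how much asymmetry can gain for points in $\mathbb R^d$. We show that the largest possible saving in code length is a factor $2^{\Theta(d)}$, and that the largest possible gain in margin is a factor $(e/2)^{d/2+o(d)}$. An exponential gap in code length already occurs for $n$ points in $O(\log n)$ dimensions.

## 1 Introduction

A binary hash replaces a test of similarity between two objects by a threshold on the Hamming distance between two short strings. Neyshabur, Yadollahpour, Makarychev, Salakhutdinov and Srebro [1] proposed producing the two strings with different maps. They exhibited $n$ points in Euclidean space whose neighborhood relation has such an asymmetric code with $2\log_2 n$ bits, while a symmetric code needs $n/2$ bits. They also measured gains on data with as few as eight or ten features.

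Their example says little about data of low dimension. Its neighborhood graph is complete bipartite, and any Euclidean realization of that graph needs dimension $\Omega(n)$ (see [2]). In terms of the dimension $d$, the saving it certifies is a factor of order $d/\log d$. The later separation between symmetric and asymmetric locality sensitive hashing (LSH) in [3] uses the same graph. Other comparisons concern inner product search [4], or search with a fixed gap between near and far distances [5]. We know of no earlier bound on the saving in terms of the dimension alone, and of no example in which it is superlinear in the dimension.

Here we show that the largest saving is exponential in $d$. For the margin, which is the gap between the collision probabilities of neighbors and non-neighbors, we find the largest gain up to a factor polynomial in $d$. It is given by the minimum of a Bessel function, the same quantity that gives the semidefinite lower bound on the measurable chromatic number of $\mathbb R^d$ [6, 7].

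Coloring enters both directions of the proof. A vector coloring of a graph assigns unit vectors to its vertices so that adjacent vertices have negative inner product [8]. We use a vector coloring of the unit distance graph of $\mathbb R^d$ to make any asymmetric hash symmetric. Conversely, we replace each vertex of a distance graph by many points on a very short segment, and extract a vector coloring from any symmetric hash of the new points.

## 2 Code Lengths, Margins and Dimension

Let $\mathcal X\subset\mathbb R^d$ be a set of $n$ points. Put $S(x,y)=1$ if $\|x-y\|\le1$ and $S(x,y)=-1$ otherwise. We assume throughout that $S$ is not constant. As in [1], $k_a(S)$ is the least $k$ for which there are maps $f,g:\mathcal X\to\{\pm1\}^k$ and a threshold $\theta$ with
$$S(x,y)\big(\langle f(x),g(y)\rangle-\theta\big)>0\qquad\text{for all }x,y\in\mathcal X .$$
Requiring $f=g$ defines $k_s(S)$.

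The *margin* $\gamma_a(S)$ is the largest $\gamma$ for which there are a random pair of one-bit maps $f,g:\mathcal X\to\{\pm1\}$ and a threshold $\theta$ with
$$S(x,y)\big(\mathbb E[f(x)g(y)]-\theta\big)\ge\gamma\qquad\text{for all }x,y\in\mathcal X .$$
Necessarily $|\theta|\le 1$. Requiring $f=g$ defines $\gamma_s(S)$. In LSH terms, the margin is $p_1-p_2$, where neighbors collide with probability at least $p_1$ and non-neighbors with probability at most $p_2$. In both the symmetric and the asymmetric case,
$$1/\gamma\;\le\;k\;\le\;O(\gamma^{-2}\log n).\tag{1}$$
For the first inequality, take a random coordinate of the code. For the second, sample independent bits and apply Hoeffding's inequality to each pair.

How large can $k_s/k_a$ and $\gamma_a/\gamma_s$ be in dimension $d$? To state the answer, let $u$ be uniform on the unit sphere of $\mathbb R^d$ and put
$$\varphi_d(r)=\mathbb E\cos(ru_1)=\Gamma(d/2)\,(2/r)^{d/2-1}J_{d/2-1}(r),\qquad \varepsilon_d=-\min_{r\ge0}\varphi_d(r).$$
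The minimum is attained at the first positive zero $j_\nu$ of the Bessel function $J_\nu$, where $\nu=d/2$ [7, Section 3]. It is classical that $j_\nu=\nu+O(\nu^{1/3})$ and $J_{\nu-1}(j_\nu)=J_\nu'(j_\nu)=-\Theta(\nu^{-2/3})$ [9, §10.21]. Stirling's formula then gives
$$1/\varepsilon_d=(e/2)^{d/2}\,e^{O(d^{1/3})}=(1.1658\ldots+o(1))^d.\tag{2}$$

**Theorem 1.** *There is an absolute constant $c>0$ such that for all large $d$, with suprema over finite subsets of $\mathbb R^d$,*
$$\sup\frac{k_s(S)}{k_a(S)}=2^{\Theta(d)}\qquad\text{and}\qquad \frac{c}{d^{5}\,\varepsilon_d}\;\le\;\sup\frac{\gamma_a(S)}{\gamma_s(S)}\;\le\;\frac{15}{\varepsilon_d}.$$

The lower bounds follow from Theorem 5, and the upper bounds from Theorems 6 and 7.

## 3 An Exponential Gap from Breaking Ties

For $P\subseteq\{0,\dots,M\}^d$ and a positive integer $t$, let $G(P,t)$ be the graph on $P$ that joins points at squared distance exactly $t$. If the neighborhood radius is $\sqrt t$, its edges are ties. We break these ties in a way that is cheap for asymmetric codes and expensive for symmetric ones.

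**Lemma 2.** *Let $0<\eta<1$ and $0<\beta\le1/2$. Suppose $G(P,t)$ has $m$ vertices, average degree $\Delta>0$, and least adjacency eigenvalue at least $-\eta\Delta$. Put $N=\lceil\eta^{-1/\beta}\rceil$. Then there is a set of $mN$ points in $\mathbb R^d$ with*
$$1/\gamma_a(S)=O(dM^2+\log m\,\log N)\qquad\text{and}\qquad\gamma_s(S)\le10\,m^{\beta}\eta .$$

*Proof.* **The points.** Choose a unit vector $\zeta$ whose inner products with the points of $P$ are distinct. List $P$ as $p_0,\dots,p_{m-1}$ in increasing order of $\langle p_i,\zeta\rangle$. For $0\le a<N$ let $x_{ia}=p_i-\delta a\zeta$. Then
$$\|x_{ia}-x_{jb}\|^2=\|p_i-p_j\|^2-2\delta(a-b)\langle p_i-p_j,\zeta\rangle+\delta^2(a-b)^2 .$$
For small enough $\delta>0$ the points are distinct, and this quantity is less than $t$ exactly when
$$\|p_i-p_j\|^2<t,\qquad\text{or}\qquad\|p_i-p_j\|^2=t\ \text{ and }\ (i-j)(a-b)>0.\tag{3}$$
The set is finite, so we can rescale it to make $S(x_{ia},x_{jb})=1$ equivalent to (3).

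**The asymmetric margin.** With $\operatorname{sgn}0=0$, define
$$Y_{ia,jb}=2\big(t-\|p_i-p_j\|^2\big)+\operatorname{sgn}(i-j)\operatorname{sgn}(a-b)-\tfrac12 .$$
Squared distances in $P$ are integers, so (3) gives $S(x_{ia},x_{jb})\,Y_{ia,jb}\ge1/2$.

Say that a matrix has *weight* at most $B$ if its entries are $B\,\mathbb E[f(x)g(y)]$ for some random maps $f,g$ into $[-1,1]$. Independent rounding makes these maps $\pm1$-valued. Weight is subadditive, and it is submultiplicative under entrywise products.

The indicator that two labels are equal has weight at most $1$, as we see by giving each label an independent random sign. For $L$-bit numbers, with the most significant bit first, the standard dyadic decomposition is
$$\operatorname{sgn}(a-b)=\sum_{l=1}^L\mathbf 1[a_1\cdots a_{l-1}=b_1\cdots b_{l-1}]\,(a_l-b_l).$$
So $\operatorname{sgn}(a-b)$ has weight at most $2L$. Also $\|p_i-p_j\|^2$ has weight at most $4dM^2$, and $t\le dM^2$. Thus $Y$ has weight at most $B=O(dM^2+\log m\log N)$, and $\gamma_a\ge1/(2B)$.

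**A positive semidefinite certificate.** We use the coefficients of discrete fractional integration and differentiation:
$$(1-z)^{\beta-1}=\sum_{r\ge0}q_rz^r,\qquad(1-z)^{\beta}=\sum_{r\ge0}c_rz^r .$$
Set $q_r=c_r=0$ for $r<0$. For $r\ge 0$ we have $q_r=\prod_{l=1}^r(1-\beta/l)$ and $c_0+\dots+c_r=q_r$. Hence $c_0=1$, $c_r<0$ for $r\ge1$, and $\sum_r|c_r|\le2$. Using $1-\beta/l\le e^{-\beta/l}$ for all $l$, and $1-\beta/l\ge(1-1/l)^\beta$ for $l\ge2$, we get
$$\tfrac12(r+1)^{-\beta}\le q_r\le(r+1)^{-\beta}\qquad(r\ge0).\tag{4}$$

We claim that the symmetric matrix
$$W_{ia,jb}=q_{i-j}\,c_{a-b}+q_{j-i}\,c_{b-a}$$
is positive semidefinite. Let $\Phi(z,w)=(1-z)^{\beta-1}(1-w)^\beta$. For $|z|,|w|<1$ its argument is at most $(1-\beta)\pi/2+\beta\pi/2=\pi/2$ in absolute value, so $\operatorname{Re}\Phi\ge0$. For a real vector $v$ and $0<\rho<1$,
$$\sum_{i\ge j,\ a\ge b}v_{ia}v_{jb}\,q_{i-j}c_{a-b}\,\rho^{\,i-j+a-b}=\mathbb E\Big[\Phi(\rho z,\rho w)\,\Big|\sum_{j,b}v_{jb}z^jw^b\Big|^2\Big],$$
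where $z,w$ are independent and uniform on the unit circle. Taking real parts and letting $\rho\to1$ gives $v^\top Wv\ge0$.

**The symmetric margin.** Let $F_{ia,jb}=\mathbb E[f(x_{ia})f(x_{jb})]$ come from a symmetric hash with margin $\gamma>0$ and threshold $\theta$. The entrywise product of $W$ and $F$ is positive semidefinite by Schur's theorem. Therefore so is the $m\times m$ matrix of block sums
$$R_{ij}=\frac1N\sum_{a,b}W_{ia,jb}F_{ia,jb}.$$
Its diagonal entries are at most $2\sum_r|c_r|\le4$. If $A$ is the adjacency matrix of $G(P,t)$, then
$$\sum_{i,j}A_{ij}R_{ij}\ge-\eta\Delta\operatorname{tr}R\ge-4\eta\Delta m.$$
There are $\Delta m$ ordered adjacent pairs, so some edge, with endpoints $i>j$, has $R_{ij}\ge-4\eta$.

For this edge, $W_{ia,jb}=q_{i-j}c_{a-b}$. If $a=b$, then $c_{a-b}=1$, and (3) gives $F_{ia,jb}\le\theta-\gamma$. If $a>b$, then $c_{a-b}<0$, and (3) gives $F_{ia,jb}\ge\theta$. Consequently
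$$-4\eta\le R_{ij}\le q_{i-j}(\theta\sigma-\gamma),\qquad\text{where}\quad\sigma=\frac1N\sum_{a\ge b}c_{a-b}=\frac1N\sum_{a=0}^{N-1}q_a .$$
By (4), $0<\sigma\le2N^{-\beta}\le2\eta$ and $q_{i-j}\ge m^{-\beta}/2$. Since $\theta\le1$, we obtain $\gamma\le2\eta+8m^\beta\eta\le10m^\beta\eta$. ∎

Taking $P$ to be the Boolean cube gives an exponential gap in logarithmic dimension.

**Theorem 3.** *For every large $d$ divisible by $8$, there is a set of $n=2^{9d}$ points in $\mathbb R^d$ with $k_a(S)=O(\log^5n)$ and $k_s(S)\ge2^{0.07d}/10=n^{\Omega(1)}$.*

*Proof.* Let $P=\{0,1\}^d$ and $t=d/4$, so that $\Delta=\binom dt$. Briët, Buhrman, Leung, Piovesan and Speelman [10, Lemma 3.7] prove that for even $d$ and even $t<d/2$, the least eigenvalue of $G(P,t)$ satisfies
$$\lambda_{\min}^2\le2^d\binom dt\Big/\binom d{d/2-\sqrt{t(d-t)}} .$$
The binary entropies of $1/4$ and $1/2-\sqrt3/4$ exceed $0.811$ and $0.354$, respectively. So $|\lambda_{\min}|/\Delta\le2^{-0.08d}$ for large $d$.

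Apply Lemma 2 with $\eta=2^{-0.08d}$ and $\beta=0.01$. Then $N=2^{8d}$, $1/\gamma_a=O(d^2)$ and $\gamma_s\le10\cdot2^{-0.07d}$. The theorem follows from (1). ∎

These examples, like the one in [1], have distances very close to the threshold. This is unavoidable. If no distance lies in $(1,1+\delta)$, with $\delta\le1$, then hyperplane rounding of the Gaussian kernel gives $\gamma_s=\Omega(\delta)$.

## 4 The Sharp Exponent

To reach $\varepsilon_d$ we need a distance graph whose spectrum imitates that of the whole sphere. Its coordinates must also be polynomially bounded, so that the asymmetric code stays short.

We use the circle method for lattice spheres, as developed by Magyar, Stein and Wainger [11] and, uniformly in the dimension, by Mirek, Szarek and Wróbel [12]. Davies [13] recently gave a general transfer of measurable coloring bounds to finite graphs. Since we need a particular quantitative estimate, we prove it directly.

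**Lemma 4.** *Let $d$ be large, $t=2d^3$, $M=3d^2$ and $P=\{0,\dots,M\}^d$. Then $G(P,t)$ has average degree $\Delta>0$ and least eigenvalue at least $-6\varepsilon_d\Delta$.*

*Proof.* Define the real function
$$K(\xi)=\sum_{z\in\mathbb Z^d,\ \|z\|^2=t}e^{2\pi\mathrm i\langle\xi,z\rangle}.$$
By Parseval's identity, every eigenvalue of $G(P,t)$ is at least $\min K$. Each $z$ in the sum has $\|z\|_1\le\sqrt{dt}\le M/2$. It is therefore the difference of $\prod_j(M+1-|z_j|)\ge|P|/2$ ordered pairs of points of $P$, which gives $\Delta\ge K(0)/2$. It remains to prove that $K(0)>0$ and $\min K\ge-3\varepsilon_dK(0)$.

Put $s=d/(2\pi t)=1/(4\pi d^2)$ and $w=s+\mathrm i\tau$, and define
$$\vartheta(w,u)=\sum_{a\in\mathbb Z}e^{-\pi wa^2+2\pi\mathrm iau},\qquad H(\xi)=\frac12\int_{-1/2}^{1/2}e^{\pi wt}\prod_{j=1}^d\vartheta(w,\xi_j)\,d\tau .$$
The same integral over $[-1/2,3/2]$ equals $K(\xi)$, by orthogonality. Since $\vartheta(w+\mathrm i,u)=\vartheta(w,u+1/2)$ and $t$ is even,
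$$K(\xi)=H(\xi)+H\big(\xi+(\tfrac12,\dots,\tfrac12)\big).\tag{5}$$
Let $V=\pi^{d/2}t^{d/2-1}/\Gamma(d/2)$ and $\Lambda=e^{\pi st}s^{-d/2}=(2\pi et/d)^{d/2}$. We will show that, uniformly for $\xi\in[-1/2,1/2]^d$,
$$H(\xi)=V\varphi_d\big(2\pi\sqrt t\,\|\xi\|\big)+O\big(\Lambda\cdot0.6^{d/2}\big).\tag{6}$$
This suffices. Stirling's formula gives $\Lambda=O(tV)$, and $0.6<2/e$, so by (2) the error is $o(\varepsilon_dV)$. As $H$ is $\mathbb Z^d$-periodic, (5) then yields $\min K\ge-(2+o(1))\varepsilon_dV$ and $K(0)\ge(1-o(1))V$.

**The range $100s\le|\tau|\le1/2$.** Expand $|\vartheta(w,u)|^2$ as a sum over pairs $a,b$, and substitute $h=a-b$ and $y=(a+b)/2$. This gives
$$|\vartheta(w,u)|^2\le\sum_{h\in\mathbb Z}e^{-\pi sh^2/2}\,\Big|\sum_{y\in\mathbb Z+h/2}e^{-2\pi sy^2-2\pi\mathrm i\tau hy}\Big| .$$
Poisson summation in $y$ yields
$$s\,|\vartheta(w,u)|^2\le\sum_h\mu_h\,\omega(\tau h),\qquad\mu_h=\sqrt{s/2}\;e^{-\pi sh^2/2},\quad\omega(x)=\sum_{l\in\mathbb Z}e^{-\pi(x-l)^2/(2s)} .$$
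As $d\to\infty$, we have $\sum_h\mu_h=1+o(1)$, and $\omega(x)=e^{-\pi\operatorname{dist}(x,\mathbb Z)^2/(2s)}+o(1)$ uniformly in $x$.

Let $h_0=\lceil4\sqrt s/|\tau|\rceil$. Either $h_0=1$ or $|\tau|h_0\le8\sqrt s$, so $4\sqrt s\le|\tau|h_0\le1/2$. For every $h$, one of $\tau h$ and $\tau(h+h_0)$ is therefore at distance at least $2\sqrt s$ from $\mathbb Z$. Hence
$$\omega(\tau h)+\omega(\tau(h+h_0))\le1+e^{-2\pi}+o(1)\le1.01 .$$
Moreover $h_0\le1+0.04/\sqrt s$, and $\mu$ is unimodal, so $\sum_h|\mu_{h+h_0}-\mu_h|\le2h_0\mu_0\le0.06$. Adding the sum to its shift by $h_0$ gives
$$2\sum_h\mu_h\,\omega(\tau h)\le1.01+0.06+o(1).$$
Thus $|\vartheta(w,u)|^2\le0.6/s$, and this range contributes $O(\Lambda\cdot0.6^{d/2})$ to $H$.

**The range $|\tau|\le100s$.** Poisson summation gives $\vartheta(w,u)=w^{-1/2}\sum_le^{-\pi(u-l)^2/w}$. Here $\operatorname{Re}(1/w)\ge1/(10001s)=\Omega(d^2)$. For $|u|\le1/2$, the term $l=0$ has modulus at most $1$, and the other terms have total modulus $e^{-\Omega(d^2)}$. Since $|w|\ge s$, replacing $\prod_j\vartheta(w,\xi_j)$ by $w^{-d/2}e^{-\pi\|\xi\|^2/w}$ changes the integral by at most $\Lambda e^{-\Omega(d^2)}$. Extending the new integral to all real $\tau$ changes it by at most
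$$e^{\pi st}\int_{100s}^\infty\tau^{-d/2}\,d\tau=O(\Lambda\cdot100^{-d/2}).$$
Finally, polar coordinates give
$$w^{-d/2}e^{-\pi\|\xi\|^2/w}=\int_{\mathbb R^d}e^{-\pi w\|z\|^2+2\pi\mathrm i\langle\xi,z\rangle}dz=\int_0^\infty e^{-\pi wv}\,\frac{\pi^{d/2}v^{d/2-1}}{\Gamma(d/2)}\,\varphi_d\big(2\pi\sqrt v\,\|\xi\|\big)\,dv .$$
The left side is integrable in $\tau$, so Laplace inversion at $v=t$ gives
$$\frac12\int_{\mathbb R}e^{\pi wt}\,w^{-d/2}e^{-\pi\|\xi\|^2/w}\,d\tau=V\varphi_d\big(2\pi\sqrt t\,\|\xi\|\big).$$
This proves (6). ∎

**Theorem 5.** *For every large $d$ there is a finite set in $\mathbb R^d$ with $1/\gamma_a(S)=O(d^5)$ and $k_a(S)=O(d^{12}\log d)$, but*
$$k_s(S)\ge\frac1{\gamma_s(S)}\ge\frac1{120\,\varepsilon_d}.$$

*Proof.* Apply Lemma 2 to the graph of Lemma 4, with $\eta=6\varepsilon_d$ and $\beta=1/\log_2m$. Then $m^\beta=2$, so $\gamma_s\le120\varepsilon_d$. We have $\log m=O(d\log d)$, $\log N=O(d^2\log d)$ and $dM^2=9d^5$, so $1/\gamma_a=O(d^5)$. The bounds on code lengths follow from (1). ∎

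## 5 Removing the Asymmetry

We now show that no point set gains much more than this. The symmetric part of an asymmetric hash is a difference of two positive semidefinite kernels. We simulate the minus sign by multiplying the second kernel by a vector coloring. This use of vector colorings comes from work on Grothendieck inequalities for graphs [14, 15]. It produces the right value only at distance exactly $1$, but a Gaussian kernel absorbs the error at all other distances.

**Theorem 6.** *For $d\ge4$, every finite set in $\mathbb R^d$ satisfies $\gamma_s(S)\ge\varepsilon_d\,\gamma_a(S)/15$. Consequently $k_s(S)=O(\varepsilon_d^{-2}\,k_a(S)^3)$.*

*Proof.* Let $(f,g)$ be a random pair with margin $\gamma=\gamma_a$ and threshold $\theta$. The kernels
$$K^\pm(x,y)=\tfrac14\,\mathbb E\big[(f(x)\pm g(x))(f(y)\pm g(y))\big]$$
are positive semidefinite, with $|K^\pm|\le1$ and $K^+(x,x)+K^-(x,x)=1$. Their difference is $\frac12\mathbb E[f(x)g(y)+f(y)g(x)]$. Since $S$ is symmetric, $S\cdot(K^+-K^--\theta)\ge\gamma$ entrywise.

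Write $r=\|x-y\|$ and $\psi(r)=\varphi_d(j_\nu r)$, so that $\psi(1)=-\varepsilon_d$. The kernel $\psi(\|x-y\|)=\mathbb E\cos(j_\nu\langle u,x-y\rangle)$ is positive semidefinite. Hence so is
$$F(x,y)=\varepsilon_dK^+(x,y)+\psi(r)K^-(x,y)+8e^{-r^2}.$$
With $\theta'=\varepsilon_d\theta+8/e$, we have
$$F-\theta'=\varepsilon_d(K^+-K^--\theta)+\big(\psi(r)-\psi(1)\big)K^-+8\big(e^{-r^2}-e^{-1}\big).\tag{7}$$
We compare the last two terms with $\lambda(r)=\min(1,|\ln r|)$, where $\lambda(0)=1$.

The density of $u_1$ is $p(y)\propto(1-y^2)^{(d-3)/2}$. It vanishes at $\pm1$ and satisfies $yp'(y)\le0$. Integration by parts gives
$$|\rho\,\varphi_d'(\rho)|=\Big|\int_{-1}^1\cos(\rho y)\big(p(y)+yp'(y)\big)\,dy\Big|\le1-\int_{-1}^1yp'(y)\,dy=2 .$$
Together with $|\psi|\le1$, this shows that $|\psi(r)-\psi(1)|\le2\lambda(r)$.

For $r\le1$, concavity of $y\mapsto1-e^{-2y}$ gives
$$e^{-r^2}-e^{-1}\ge e^{-1}(1-r^2)\ge e^{-1}(1-e^{-2})\lambda(r)\ge\lambda(r)/4 .$$
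For $r>1$, the function $e^{-1}-e^{-r^2}$ is concave and increasing, so
$$e^{-1}-e^{-r^2}\ge(e^{-1}-e^{-4})\min(1,r-1)\ge\lambda(r)/4 .$$
After multiplication by $S$, the last term of (7) is therefore at least $2\lambda(r)$, and the middle term is at least $-2\lambda(r)$. Hence $S\cdot(F-\theta')\ge\varepsilon_d\gamma$.

The diagonal entries of $F$ are at most $9$. Raising them to $9$ preserves positive semidefiniteness, and it preserves the last inequality because $S(x,x)=1$. Now $F/9$ is a Gram matrix of unit vectors. Random hyperplane rounding [16] gives a symmetric hash $h$ with $\mathbb E[h(x)h(y)]=\frac2\pi\arcsin(F(x,y)/9)$. Since $\arcsin'\ge1$, its margin is at least $2\varepsilon_d\gamma/(9\pi)\ge\varepsilon_d\gamma/15$.

For the second claim, take a shortest asymmetric code $(f,g)$. Points with the same word $f(x)$ have identical rows and columns in $S$, so they can share a symmetric codeword. We may thus assume $n\le2^{k_a}$. Now apply (1), using $\gamma_a\ge1/k_a$. ∎

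Sampling makes this bound cubic in $k_a$. To bound the ratio of code lengths, we instead use the given code directly between each pair of nearby cells of a partition.

**Theorem 7.** *Every finite set in $\mathbb R^d$ satisfies $k_s(S)=O\big(9^{4d}(k_a(S)+d)\big)$.*

*Proof.* Let $(f,g)$ be an asymmetric code of length $k=k_a$. Write $\operatorname{ag}$ for the number of positions in which two words agree. There is an integer $\kappa\in[0,k]$ such that $S(x,y)=1$ exactly when $\operatorname{ag}(f(x),g(y))\ge\kappa$.

**Cells.** Take a maximal set $Z\subseteq\mathcal X$ with pairwise distances greater than $1/2$. Assign each point to the cell of a center in $Z$ within distance $1/2$. Join two distinct cells by an edge if their centers are within distance $2$. Points in the same cell are similar, and points in distinct non-adjacent cells are dissimilar.

By comparing volumes, a ball of radius $\rho$ contains at most $(4\rho+1)^d$ centers. So all degrees are at most $D=9^d$. Points with the same word $f(x)$ are similar, so $|Z|\le5^d2^k$.

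Add pendant edges to dummy vertices until every cell meets exactly $D$ edges. There are then at most $45^d2^k$ edges. Orient them arbitrarily. Color them greedily with $2D^2$ colors, so that distinct edges meeting the same cell or adjacent cells have different colors.

**Names.** Let $\ell=8D(k+6d)$. Give each edge a uniformly random *name* of length $\ell$ over an alphabet of size $22D$ that includes $\pm1$. Two names agree in at least $\ell/(4D)$ positions with probability at most $(4e/22)^{\ell/(4D)}\le2^{-2(k+6d)}$. By a union bound, we can fix names for which this never happens.

**The code.** The word of a point $x$ has one block of length $\ell+k$ for each color. For each edge meeting the cell of $x$, fill the block of its color with its name, followed by $f(x)$ if the edge leaves the cell and by $g(x)$ if it enters. Leave the other blocks blank.

Let $A(x,y)$ count the positions where the words of $x$ and $y$ have the same non-blank symbol. There are three cases.

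- If $x,y$ lie in the same cell, then $A(x,y)\ge D\ell>\ell+k$.
- If an edge goes from the cell of $x$ to the cell of $y$, then only its block is filled in both words, and $A(x,y)=\ell+\operatorname{ag}(f(x),g(y))$.
- If the cells are distinct and non-adjacent, then $A(x,y)\le D\big(\ell/(4D)+k\big)<\ell$.

Since $A$ and $S$ are symmetric, $S(x,y)=1$ exactly when $A(x,y)\ge\ell+\kappa$.

Replace each symbol by its indicator vector in $\{0,1\}^{22D}$, and each blank by zeros. The resulting binary words have Hamming distances $2D(\ell+k)-2A(x,y)$, so they form a symmetric code for $S$. Their length is $44D^3(\ell+k)=O(D^4(k+d))$. ∎

## 6 Summary

For exact representation of Euclidean neighborhoods, the dimension governs how much asymmetry can gain. In a fixed dimension it saves at most a constant factor, however many points there are. For $n$ points, a saving of $n^{\Omega(1)}$ is possible in dimension $O(\log n)$ and impossible in dimension $o(\log n)$. The largest gain in margin is $1/\varepsilon_d=(e/2)^{d/2+o(d)}$, up to a factor polynomial in $d$.

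We have not determined the base of the exponential for code lengths. Among point sets with $k_a=2^{o(d)}$, Theorems 5 and 6 place the largest $k_s$ between $(e/2)^{d/2+o(d)}$ and $(e/2)^{d+o(d)}$. The remaining gap is the square lost in (1) when a margin is turned into a code.
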